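# Best-Subset Selection Matches Kernel Learning for Concentrated, Incoherent Random Features

Claude

*Autonomous unpublished manuscript*

## Abstract

A kernel can be learned by drawing $N$ random features and keeping the $D$ that suit the task. We determine the squared error of the best such choice, with no bound on the output weights. Suppose the features are sufficiently concentrated and incoherent, and their alignment scores have regular tails. Then, for every target and up to a factor $1+o(1)$, the expected error of the best subset equals the value of a convex kernel-learning problem with ridge penalty $1/D$ and likelihood ratios at most $N/D$.

Harmonic ridge features of fixed degree $k\ge2$ on the sphere in $\mathbb R^d$ qualify when $D\to\infty$, $N\ge D^{1+\Omega(1)}$, $\log N=o(d)$ and $D\log N=o(d^k)$. There, a unit single-index harmonic has optimal error $(1+o(1))/(1+D/d_*^k)$, where $d_*=d/(2\log(N/D))$, and maximizing kernel alignment attains it. For $D=O(d_*^k)$ we also treat general targets and ReLU features. Finally, for bounded labels, one pass over a moderately larger pool approaches the kernel-learning value from $n\gg D\log(eN/D)$ examples.

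## 1 Introduction

Random features [2] replace a kernel machine with a linear model, and the quality of that model depends on the kernel one starts from. Sinha and Duchi [1] proposed learning the kernel from the features themselves. They draw a large pool, reweight it within a divergence ball to maximize alignment with the labels, and train on the features that remain. They proved consistency of the alignment value and a generalization bound. In experiments, they found that far fewer features were needed.

This leaves open how much selection can gain, and whether optimizing a kernel is the right way to obtain the gain. A kernel describes only the distribution of one feature. A search over all $\binom ND$ subsets can also choose features whose errors cancel one another, and can amplify the result with very large weights. One might expect the search to do much better.

We show that it does not, for features that satisfy a transport inequality, an incoherence bound and a tail condition.

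- **Equivalence (Theorem 1).** Under these conditions, the best subset and the best kernel in a likelihood-ratio ball have the same error. The comparison is nonasymptotic, multiplicative and uniform over targets.
- **An algorithm (Theorem 2).** For any feature map and bounded labels, a procedure that scores each feature once approaches the kernel-learning value of a somewhat smaller ball.
- **Exact formulas (Theorems 3 and 4).** For uniform inputs and directions on the sphere, and pools with $D^{1+\Omega(1)}\le N\le e^{o(d)}$, selection replaces the dimension $d$ by $d_*=d/(2\log(N/D))$. At $D\asymp d_*^k$, with $k\ge2$, the optimal error in degree $k$ is the value of a nuclear-norm denoising problem.

### 1.1 Related work

The underlying problem is to approximate a function by $D$ elements of a random dictionary. Upper bounds come from Maurey's sampling argument [3] and from greedy approximation [4], and we use both. Sparse random feature expansions have generalization guarantees [5], and convexly regularized random feature models have exact proportional asymptotics [6]. Our main contribution is a matching lower bound that holds for all subsets and all weights.

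Without selection, finitely many random features act as an additional ridge penalty [7], and approximating degree $k$ on the sphere takes about $d^k$ of them [8]. Malach et al. [9] bound neuron pruning by comparing it with the whole pool. That comparison says nothing about degree $k$ once $N\gg d^k$. Ferré et al. [10] prove pruning lower bounds in which the output weights are not refitted. Pilanci et al. [11] relax subset selection to a problem resembling (3) below, but they start from an explicit ridge penalty. Our selection problem has none.

The usual tool for controlling all subsets is the restricted isometry property. For tensor features of degree $k$ it is available up to sparsity of order $(d/\log(N/D))^k$; see [12] for $k=2$ and [13] for heavy-tailed columns. It fails beyond that order. Lemma 2 gives a different inequality, which has leading constant one and holds up to $D=o(d^k/\log N)$. Its proof uses Marton's sequential coupling [14]. Kozma and Samotij [15] use entropy in a related way to justify mean-field approximations of lower tails.

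## 2 Proposed approach

Let $\mu$ be the input distribution, and let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\mu)$. Let $\phi(x,w)$ be a measurable feature map with $w$ in a Polish space. We assume that $\phi_w=\phi(\cdot,w)\in L^2(\mu)$ is continuous in $w$, and normalize so that $\|\phi_w\|=1$. Draw $W_1,\dots,W_N$ independently from $P_0$, and let $3\le D\le N$.

For a target $f\in L^2(\mu)$ that does not depend on the pool, the error of the best subset is

$$R(f):=\min_{|S|=D}\ \min_{a\in\mathbb R^S}\Big\|f-\sum_{i\in S}a_i\phi_{W_i}\Big\|^2. \tag{1}$$

A distribution $Q$ on features defines the kernel operator $K_Q=\mathbb E_Q[\phi_W\otimes\phi_W]$. We use the balls $\mathcal P_r=\{Q:dQ/dP_0\le r\}$, the limiting case of the power-divergence balls in [1]. The optimal alignment with a function $z$ is

$$T_r(z):=\sup_{Q\in\mathcal P_r}\langle z,K_Qz\rangle=\sup_{Q\in\mathcal P_r}\mathbb E_Q\langle z,\phi_W\rangle^2. \tag{2}$$

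Joint optimization over the kernel and the predictor has value

$$J_{r,D}(f):=\inf_{Q\in\mathcal P_r}\ \inf_{a\in L^2(Q)}\Big\{\|f-\mathbb E_Q[a(W)\phi_W]\|^2+\frac{\mathbb E_Qa(W)^2}{D}\Big\}=\inf_{Q\in\mathcal P_r}\langle f,(I+DK_Q)^{-1}f\rangle. \tag{3}$$

We also use this definition for noninteger $D$.

The two problems are dual. The last expression in (3) is the supremum over $z$ of $2\langle z,f\rangle-\|z\|^2-D\langle z,K_Qz\rangle$. The densities in $\mathcal P_r$ form a convex weak-* compact set. The minimax theorem, followed by optimizing the scale of $z$, therefore gives

$$J_{r,D}(f)=\sup_z\big\{2\langle z,f\rangle-\|z\|^2-DT_r(z)\big\}=\sup_{z\ne0}\frac{\langle z,f\rangle^2}{\|z\|^2+DT_r(z)}. \tag{4}$$

We will compare (1) with $J_{N/D,D}(f)$, using (3) for the upper bound and (4) for the lower bound.

### 2.1 Efficiently approximating problem (3)

The maximizer in (4) is a residual. This suggests computing alignment scores against labels that are updated during the pass over the pool. Algorithm 1 does so. It is a block version of the relaxed greedy method [4], followed by sampling from the learned distribution as in [1].

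Given $n$ examples with label vector $y$, write $\langle\cdot,\cdot\rangle_n$ for the empirical inner product. Put $\psi_w=\phi_w/\|\phi_w\|_n$, with $\psi_w=0$ if the denominator vanishes.

**Algorithm 1** One-pass residual alignment

> INPUT: data, pool, and an integer $L\ge2$ such that $b:=\lfloor N/(LD)\rfloor\ge L$.
>
> SETUP: Form $LD$ disjoint blocks of $b$ features. Set $g\leftarrow0$.
>
> For $t=1,\dots,LD$:
> 1. Set $\eta\leftarrow2/(t+1)$ and $u\leftarrow y-(1-\eta)g$.
> 2. Let $\psi_t$ maximize $\langle u,\psi_w\rangle_n^2$ over block $t$.
> 3. Set $\beta_t\leftarrow\langle u,\psi_t\rangle_n/(\eta+1/D)$ and $g\leftarrow(1-\eta)g+\eta\beta_t\psi_t$.
>
> Draw $t_1,\dots,t_D$ independently with probabilities $q_t\propto t$.
>
> OUTPUT: $\widehat f$, the function $D^{-1}\sum_i\beta_{t_i}\psi_{t_i}$ clipped to $[-1,1]$.

The algorithm uses $O(nN)$ feature evaluations and arithmetic operations, the same order as forming the alignment objective in [1].

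## 3 Optimality and generalization guarantees

Throughout this section, $C$ denotes a universal constant. Proofs are in Appendix A.

**Optimality** One direction of the comparison needs no assumption on the features.

**Lemma 1** (Selection can imitate a kernel). *For every $f$, we have $\mathbb ER(f)\le(1+\sqrt{2/D})\,J_{N/D,D}(f)$.*

The other direction uses the following conditions.

**Assumption A.** There are $\alpha,\lambda>0$ such that:

1. *(Concentration.)* Every $Q$ has a coupling $(W,W')$ with $P_0$ for which $\mathbb E\|\phi_W-\phi_{W'}\|^2\le\alpha\,\mathrm{KL}(Q\|P_0)$.
2. *(Incoherence.)* $\|K_{P_0}\|_{\rm op}\le\lambda$, and $\mathbb E_{P_0}\exp(\theta\langle\phi_w,\phi_W\rangle)\le\exp(\lambda\theta^2)$ for all $w$ and all $|\theta|\le1/\alpha$.

For features of degree $k$ on the sphere, $\alpha\asymp1/d$ and $\lambda\asymp d^{-k}$. Our bounds are useful when

$$\epsilon:=\max\big\{\alpha\log N,\ \sqrt{\lambda D\log N},\ 1/D\big\}$$

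is small.

**Lemma 2** (Selected features cannot cancel). *Let Assumption A hold. Fix a subspace $V\subset L^2(\mu)$ of dimension at most two, and let $\nu(a)$ be the distance from $\sum_ia_i\phi_{W_i}$ to $V$. Define*

$$\Delta:=\max_{|S|=D}\ \sup_{a\in\mathbb R^S\setminus\{0\}}\ \sup_{c\in[-1,1]^S}\frac{a^Tc-\|c\|_2\,\nu(a)}{\|a\|_1+\sqrt D\,\nu(a)}.$$

*Then $\Delta\ge0$ and $\mathbb E\Delta\le C\sqrt\epsilon$.*

Take $c=\operatorname{sign}(a)$. As $\epsilon\to0$, with probability tending to one, every combination of $D$ pool features has norm at least $(1-o(1))\|a\|_1/\sqrt D$. This is the size of the sampling error in Maurey's argument, so no choice of subset removes that error.

To prove the lemma, we pair each selected feature with a nearby *shadow* feature, arranged so that the shadows are independent draws from $P_0$. A weighted sum of the shadows then serves as a dual certificate.

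The two lemmas give the main result.

**Theorem 1.** *Let Assumption A hold, and let $\kappa\ge1$ satisfy the tail condition*

$$DT_N(z)\le\kappa\big(\|z\|^2+DT_{N/D}(z)\big)\quad\text{for all }z. \tag{5}$$

*Then for every $f\in L^2(\mu)$,*

$$(1-C\kappa\epsilon^{1/4})\,J_{N/D,D}(f)\ \le\ \mathbb ER(f)\ \le\ (1+\sqrt{2/D})\,J_{N/D,D}(f).$$

*Without (5), we still have $\mathbb ER(f)\ge(1-C\epsilon^{1/4})\,J_{N,D}(f)$.*

Neither the ball nor the ridge penalty appears in problem (1). The theorem derives both from the two budgets $N$ and $D$.

**Generalization** Algorithm 1 approaches the kernel-learning value without Assumption A.

**Theorem 2.** *Suppose the examples are i.i.d. and independent of the pool, with $|Y|\le1$ and $f(x)=\mathbb E[Y\mid X=x]$. With $r=b/L$,*

$$\mathbb E\|\widehat f-f\|^2\le\Big(1+\frac6L\Big)J_{r,D}(f)+C\sqrt{\frac{D\log(eN/D)}{n}}.$$

When Theorem 1 applies, one pass therefore competes with exhaustive search over a pool about $L^2$ times smaller, even if that search knows $f$. In the next section, this factor has no asymptotic cost.

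## 4 Evaluations in high dimension

Let both $\mu$ and $P_0$ be uniform on $\mathbb S^{d-1}$. We use standard facts about spherical harmonics [16]. Write $f=\sum_jf_j$, where $f_j$ lies in the space $\mathcal H_j$ of harmonics of degree $j$, and let $M_j=\dim\mathcal H_j$. Let $G_j$ be the Gegenbauer polynomial with $G_j(1)=1$. The unit features $\phi^j_w(x)=\sqrt{M_j}\,G_j(w^Tx)$ satisfy

$$\langle z,\phi_w^j\rangle=z_j(w)/\sqrt{M_j},\qquad\langle\phi^j_w,\phi^j_{w'}\rangle=G_j(w^Tw').$$

A superscript $j$ on $R$, $T$ or $J$ refers to these features.

We also let each selected direction use its own activation function:

$$R^{\rm rid}(f):=\min_{|S|=D}\ \inf_{(g_i)}\Big\|f-\sum_{i\in S}g_i(W_i^Tx)\Big\|^2,$$

where the infimum is over square-integrable ridge functions. A lower bound on $R^{\rm rid}$ covers neurons with biases and isotropic Fourier features of any bandwidth. Ridge functions in direction $w$ form the closed span of $\{\phi_w^j\}_j$. Hence

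$$R^{\rm rid}(f)\ge\sum_jR^j(f_j),\quad\text{with equality if }f\in\mathcal H_k. \tag{6}$$

On each $\mathcal H_j$, define the dual pair of norms

$$\|z\|_{\rm sp}=\max_w|\langle z,\phi^j_w\rangle|,\qquad\|h\|_*=\inf\Big\{\sum_i|a_i|:h=\sum_ia_i\phi^j_{w_i}\Big\}.$$

These are the spectral and nuclear norms of harmonic tensors. For $f\in\mathcal H_j$, convex duality gives

$$\Lambda_s(f):=\min_{h\in\mathcal H_j}\Big\{\|f-h\|^2+\frac{\|h\|_*^2}{s}\Big\}=\sup_{z\in\mathcal H_j\setminus\{0\}}\frac{\langle z,f\rangle^2}{\|z\|^2+s\|z\|_{\rm sp}^2}. \tag{7}$$

Fix $k\ge2$ and $c_0>0$. We let $d\to\infty$ with

$$D\to\infty,\qquad N\ge D^{1+c_0},\qquad\log N=o(d), \tag{H}$$

and set

$$p=\log(N/D),\qquad d_*=\frac d{2p},\qquad\tau=\frac D{d_*^k}.$$

Under (H), $p\to\infty$ and $\log N=O(p)$. Targets may depend on $d$.

### 4.1 Targets of a single degree

**Theorem 3.** *Assume (H) and $D\log N=o(d^k)$. The following hold uniformly over $f\in\mathcal H_k$.*

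*(a) $\mathbb ER^{\rm rid}(f)=(1+o(1))\,J^k_{N/D,D}(f)$.*

*(b) If $\tau=o(p)$, which is automatic for $k=2$, then $\mathbb ER^{\rm rid}(f)=(1+o(1))\,\Lambda_\tau(f)$.*

*(c) If $f=\phi_u^k$ for a unit vector $u$, then with no further restriction on $\tau$,*

$$\mathbb ER^{\rm rid}(f)=\frac{1+o(1)}{1+\tau}.$$

*In this case, the distribution in $\mathcal P_{N/D}$ that maximizes alignment with $f$ also solves (3).*

For a single-index harmonic, then, population alignment, joint kernel optimization and exhaustive search have the same error to leading order.

### 4.2 General targets and fixed activations

Call a feature map *regular of order $k$* if $\phi_w=\sum_{j\ge k}\sigma_j\phi^j_w$, where $\sum_j\sigma_j^2=1$ and $\sigma_k\ne0$, and $\|\phi_w-\phi_{w'}\|\le\ell\|w-w'\|_2$ with $\ell$ independent of $d$.

**Theorem 4.** *Assume (H), $\tau=O(1)$ and $\|f\|\le1$. Write $f_{>k}=\sum_{j>k}f_j$.*

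*(a) $\mathbb ER^{\rm rid}(f)\ge\|f_{>k}\|^2+\Lambda_\tau(f_k)-o(1)$.*

*(b) Suppose also that $D/d_*^{k-1}\to\infty$ and $\|f_j\|_*=O(1)$ for $1\le j<k$. Then (a) is an equality up to $o(1)$. If, in addition, the data are as in Theorem 2 and $n/(Dp)\to\infty$, then*

$$\mathbb E\|\widehat f-f\|^2\le\mathbb ER^{\rm rid}(f)+o(1)$$

*for Algorithm 1 with $L=\lceil p\rceil$ and features $\phi^j_w$, with $j$ uniform on $\{0,\dots,k\}$ and independent of $w$.*

*(c) For a regular feature map of order $k$, and any $f$ with $f_j=0$ for $j<k$,*

$$\mathbb ER(f)=\|f_{>k}\|^2+\Lambda_{\sigma_k^2\tau}(f_k)+o(1).$$

The norm condition in (b) holds whenever $f$ is a sum of ridge functions whose norms have a bounded sum. With $N=\exp(d^\gamma)$ and $0<\gamma<1$, degree $k$ of such a target is captured on the scale $D\asymp d^{k(1-\gamma)}$. At that scale, $n\gg d^{k-(k-1)\gamma}$ examples suffice.

As an example of (c), prune a random ReLU layer, refit the output weights, and allow an affine skip connection. After affine functions are projected out, the feature is the centered and normalized $|w^Tx|$. It is regular of order 2. For a standard Gaussian $Z$,

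$$\sigma_2^2\to\frac{\big(\mathbb E|Z|(Z^2-1)\big)^2}{2\operatorname{Var}|Z|}=\frac1{\pi-2}.$$

Let the target be one ReLU neuron without bias. Under (H) and for bounded $\tau$, the expected error of the best pruned network, divided by that of the best affine fit, is

$$\frac{\pi-3}{\pi-2}+\frac1{\pi-2+\tau}+o(1),\qquad\tau=\frac{4D\log^2(N/D)}{d^2}.$$

### 4.3 Where the equivalence ends

The requirement $\lambda D\log N\to0$ cannot be weakened to boundedness. Take linear features, a unit linear target, and $D\sim sd_*$ for a fixed $s>0$, under (H). Assumption A holds with $\alpha,\lambda=O(1/d)$. Lemma 4 below gives $\kappa=O(1)$ and $J_{N/D,D}\to1/(1+s)$.

Now run matching pursuit on $D$ disjoint blocks, as in sparse regression codes [17]. Each step multiplies the expected squared residual by $1-(1+o(1))/d_*$. Hence $\mathbb ER\le e^{-s}+o(1)$, and $e^{-s}<1/(1+s)$. In this regime, coordinating the features does beat every kernel in the ball.

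## 5 Conclusion

For concentrated, incoherent features with regular tails, a convex problem over kernels gives the error of the best subset of a random pool. On the sphere this yields exact formulas, and it identifies a case in which the alignment criterion of Sinha and Duchi is optimal among all selection rules.

The results concern expected squared error, and we have verified the assumptions only for isotropic models. Formulas for anisotropic data, and for the regime $D\log N\asymp d^k$, remain open.

## A Proofs of major results

### A.1 Proof of Lemma 1

Fix $Q\in\mathcal P_{N/D}$. Suppose first that $U_1,\dots,U_m$ are i.i.d. from $Q$. Put $z=(I+mK_Q)^{-1}f$ and $h=\sum_i\langle z,\phi_{U_i}\rangle\phi_{U_i}$. Then $\mathbb Eh=f-z$, and the variance of $h$ is at most $m\langle z,K_Qz\rangle$. Thus

$$\mathbb E\|f-h\|^2\le\langle f,(I+mK_Q)^{-1}f\rangle\le\frac{1+D}{1+m}\langle f,(I+DK_Q)^{-1}f\rangle$$

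for $0\le m\le D$. The last step uses $0\preceq K_Q\preceq I$.

Retain each $W_i$ independently with probability $(D/N)(dQ/dP_0)(W_i)$. The number retained is $B\sim\mathrm{Bin}(N,D/N)$. Given $B$, the retained features are i.i.d. from $Q$. Use the first $m=\min(B,D)$ of them.

We have $\operatorname{Var}B\le D$ and $\mathbb E(1+B)^{-2}\le2\,\mathbb E\frac1{(B+1)(B+2)}\le2/D^2$. By Cauchy–Schwarz,

$$\mathbb E\frac{1+D}{1+m}=1+\mathbb E\frac{(D-B)_+}{1+B}\le1+\sqrt{2/D}.$$

Take the infimum over $Q$. ∎

### A.2 Proof of Lemma 2

We have $0\le\Delta\le1$, so assume $\epsilon\le1$. The exponential bound in Assumption A forces $\mathbb E_{P_0}\langle\phi_w,\phi_W\rangle=0$ for every $w$. Hence $\mathbb E_{P_0}\phi_W=0$.

**Step 1: a near maximizer.** Normalize $\|a\|_1=1$. Round $c$ toward zero onto the grid $\Gamma=D^{-1}\mathbb Z\cap[-1,1]$. This lowers the ratio defining $\Delta$ by at most $1/D$. Using a countable dense set of vectors $a$, we can therefore choose $(S,a,c)$ measurably from the pool, with $c\in\Gamma^S$ and ratio at least $\Delta-2/D$.

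List the selected parameters as $U_1,\dots,U_D$, ordered so that $|a_1|\ge\dots\ge|a_D|$. Let $m=\lfloor\log_2D\rfloor+1$. For $0\le l<m$, define

$$B_l=\{i\le D:2^l\le i<2^{l+1}\},\qquad\omega_l=\lceil m2^l|a_{2^l}|\rceil.$$

Monotonicity gives $\sum_l2^l|a_{2^l}|\le2$, so $\sum_l\omega_l\le3m$. The vector $\omega$ therefore takes at most $\binom{4m}m\le16D^4$ values. For $i\in B_l$, put $\bar a_i=\omega_l/(m2^l)$. These numbers depend only on $\omega$, and

$$|a_i|\le\bar a_i,\qquad\sum_i\bar a_i\le3.$$

**Step 2: the information in the selection.** Let $Q_i$ be the conditional law of $U_i$ given $(\omega,c_1,\dots,c_i,U_1,\dots,U_{i-1})$. Put $I_i=\mathrm{KL}(Q_i\|P_0)$.

Condition on a value of $\omega$, and write $\mathbb P(\omega)$ for its probability. There are at most $N^s$ choices for the first $s$ distinct pool indices and $|\Gamma|^s$ choices for their grid values. By a union bound, the conditional law of $(c_1,U_1,\dots,c_s,U_s)$ has density at most $(N|\Gamma|)^s/\mathbb P(\omega)$ with respect to $(\mathrm{Unif}(\Gamma)\otimes P_0)^{\otimes s}$.

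Apply the chain rule for relative entropy and discard the nonnegative terms belonging to the $c_i$. This gives

$$\sum_{i\le s}\mathbb E[I_i\mid\omega]\le s\log(N|\Gamma|)+\log\frac1{\mathbb P(\omega)}.$$

Use this with $s=\max B_l$ for each $l$, multiply by $\omega_l/(m2^l)$, sum, and average over $\omega$:

$$\mathbb E\sum_i\bar a_iI_i\le6\log(N|\Gamma|)+3\log(16D^4)\le C\log N. \tag{8}$$

**Step 3: shadows.** Choose an optimal coupling of $Q_i$ and $P_0$ for the cost $\|\phi_w-\phi_{w'}\|^2$. This can be done measurably [18, Corollary 5.22]. Draw $U_i'$ from the conditional law of this coupling given $U_i$, using a fresh random seed.

Let $\mathcal F_i$ be generated by $\omega$, $c_1,\dots,c_i$, $U_1,\dots,U_{i-1}$ and the first $i-1$ seeds. The seeds are independent of the pool, so $U_i$ still has law $Q_i$ given $\mathcal F_i$. Consequently,

$$U_i'\mid\mathcal F_i\sim P_0,\qquad\mathbb E\big[\|\phi_{U_i}-\phi_{U_i'}\|^2\mid\mathcal F_i\big]\le\alpha I_i.$$

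Both $U_i$ and $U_i'$ are $\mathcal F_{i+1}$-measurable. Since $c_i$ is $\mathcal F_i$-measurable, $v_i=\sum_{j\le i}c_j\phi_{U_j'}$ is a martingale. Put $v=v_D$.

**Step 4: $v$ nearly interpolates $c$.** Let $e_i=|c_i-\langle v,\phi_{U_i}\rangle|$. The features have unit norm, so

$$e_i\le\tfrac12\|\phi_{U_i}-\phi_{U_i'}\|^2+|\langle v_{i-1},\phi_{U_i}\rangle|+|\langle v-v_i,\phi_{U_i}\rangle|. \tag{9}$$

Set $\theta=(\log N)/\epsilon\le1/\alpha$. For each fixed $w$, iterating the incoherence bound gives

$$\mathbb E\big[e^{\theta|\langle v_{i-1},\phi_w\rangle|}\mid\omega\big]\le2e^{\lambda D\theta^2}. \tag{10}$$

The variational formula for relative entropy gives

$$\mathbb E\big[|\langle v_{i-1},\phi_{U_i}\rangle|\mid\mathcal F_i\big]\le\frac1\theta\Big(I_i+\log\int e^{\theta|\langle v_{i-1},\phi_w\rangle|}\,dP_0(w)\Big).$$

By Jensen's inequality and (10), the logarithm has mean at most $\log2+\lambda D\theta^2$ given $\omega$.

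For the last term of (9), condition on $\mathcal F_{i+1}$. This fixes $U_i$, and the argument for (10) applies to the later increments. That term therefore has conditional mean at most $(\log2+\lambda D\theta^2)/\theta$. Together,

$$\mathbb E[e_i\mid\omega]\le\Big(\frac\alpha2+\frac1\theta\Big)\mathbb E[I_i\mid\omega]+\frac{2\log2}\theta+2\lambda D\theta\le\frac{2\epsilon}{\log N}\mathbb E[I_i\mid\omega]+4\epsilon.$$

By (8), $\mathbb E\sum_i|a_i|e_i\le C\epsilon$.

**Step 5: the size of $v$.** Let $\Pi$ be the orthogonal projection onto $V$. Martingale increments are orthogonal, so $\mathbb E\|v_i\|^2\le i$ and $\mathbb E\|\Pi v\|^2\le2\lambda D\le2\epsilon^2$.

The difference $\|v\|^2-\|c\|_2^2=2\sum_ic_i\langle v_{i-1},\phi_{U_i'}\rangle$ is also a martingale sum. Its second moment is at most $4\lambda\sum_i(i-1)\le2\lambda D^2$. Hence

$$\mathbb E(\|v\|-\|c\|_2)_+\le(2\lambda)^{1/4}\sqrt D\le C\sqrt{\epsilon D}.$$

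Finally, $g=\sum_ia_i\phi_{U_i}$ has $\|g\|\le1$, so

$$a^Tc\le\langle v,g\rangle+\sum_i|a_i|e_i\le\|v\|\,\nu(a)+\|\Pi v\|+\sum_i|a_i|e_i.$$

It follows that

$$\Delta\le\frac2D+\frac{(\|v\|-\|c\|_2)_+}{\sqrt D}+\|\Pi v\|+\sum_i|a_i|e_i.$$

Taking expectations completes the proof. ∎

### A.3 Proof of Theorem 1

The upper bound is Lemma 1. For the lower bound we may assume $\delta:=\epsilon^{1/4}\le1/2$. Fix $z\ne0$ and apply Lemma 2 with $V=\operatorname{span}\{f,z\}$. The event $E=\{\Delta\le\delta\}$ has probability at least $1-C\delta$.

On $E$, taking $c=\operatorname{sign}(a)$ shows that $\|a\|_1\le3\sqrt D\,\nu(a)$. Rescaling a general $c\in\mathbb R^S$ then gives

$$a^Tc\le\nu(a)\big(\|c\|_2+4\delta\sqrt D\|c\|_\infty\big)\le\nu(a)\big(\|c\|_2^2+16\delta D\|c\|_\infty^2\big)^{1/2}.$$

Take $c_i=\langle z,\phi_{W_i}\rangle$, and let $g=\sum_{i\in S}a_i\phi_{W_i}$ attain $R(f)$. With $\Pi$ the projection onto $V$,

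$$R(f)=\|f-\Pi g\|^2+\nu(a)^2,\qquad\langle z,f\rangle=\langle z,f-\Pi g\rangle+a^Tc.$$

By Cauchy–Schwarz, $\langle z,f\rangle^2\le R(f)\,Z$ on $E$, where

$$Z=\|z\|^2+\max_{|S|=D}\sum_{i\in S}\langle z,\phi_{W_i}\rangle^2+16\delta D\max_{i\le N}\langle z,\phi_{W_i}\rangle^2.$$

A uniformly chosen member of any selected $s$-subset lies in a set $A$ with probability at most $NP_0(A)/s$. Its law thus belongs to $\mathcal P_{N/s}$. Using $s=D$ and $s=1$ bounds $\mathbb EZ$. A second application of Cauchy–Schwarz gives

$$\mathbb ER(f)\ge\frac{\mathbb P(E)^2\langle z,f\rangle^2}{\mathbb EZ}\ge\frac{(1-C\delta)\langle z,f\rangle^2}{\|z\|^2+DT_{N/D}(z)+16\delta DT_N(z)}.$$

Bound the denominator using either (5) or $T_{N/D}\le T_N$. Then take the supremum over $z$ and apply (4). ∎

### A.4 Proof of Theorem 2

Fix $Q\in\mathcal P_r$ and $a\in L^2(Q)$, and put $h=\mathbb E_Q[a(W)\phi_W]$. Condition on the data. Let $\beta(w)=a(w)\|\phi_w\|_n$ and $B^2=\mathbb E_Q\beta(W)^2$.

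Write $g_t$ for the iterates and $\eta_t$ for the steps. Define $s_0=0$, $s_t=(1-\eta_t)s_{t-1}+\eta_t\beta_t^2$, and $F_t=\|y-g_t\|_n^2+s_t/D$. With $\eta=\eta_t$, the choices in round $t$ give

$$F_t=\|u\|_n^2+(1-\eta)\frac{s_{t-1}}D+\min_{\beta,\psi}\Big\{-2\eta\beta\langle u,\psi\rangle_n+\Big(\eta^2+\frac\eta D\Big)\beta^2\Big\},$$

where $\beta\in\mathbb R$ and $\psi$ ranges over the block.

To bound the minimum, retain each feature in the block with probability $r^{-1}dQ/dP_0$. At least one is retained with probability $\gamma=1-(1-1/r)^b\ge1-e^{-L}$. The first retained feature $W$ has law $Q$. Try that feature with coefficient $\beta(W)/\gamma$, and try coefficient zero if none is retained. The trial term $\beta\psi$ has mean $h$ on the data, and its squared coefficient has mean $B^2/\gamma$.

By convexity,

$$\|u\|_n^2-2\eta\langle u,h\rangle_n\le\|u-\eta h\|_n^2\le(1-\eta)\|y-g_{t-1}\|_n^2+\eta\|y-h\|_n^2.$$

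Let $F^*=\|y-h\|_n^2+B^2/(\gamma D)$. Each block is independent of the earlier ones, so

$$\mathbb EF_t-F^*\le(1-\eta_t)(\mathbb EF_{t-1}-F^*)+\eta_t^2B^2/\gamma.$$

Since $\eta_1=1$, induction gives $\mathbb EF_t\le F^*+4B^2/(\gamma(t+1))$. For $L\ge2$ we have $(1+4/L)/(1-e^{-L})\le1+6/L$. Therefore

$$\mathbb EF_{LD}\le\|y-h\|_n^2+(1+6/L)B^2/D.$$

Unrolling the recursions gives $g_{LD}=\sum_tq_t\beta_t\psi_t$ and $s_{LD}=\sum_tq_t\beta_t^2$. The final sampling step adds variance at most $s_{LD}/D$, and clipping cannot increase the training error. Averaging over the data yields

$$\mathbb E\|y-\widehat f\|_n^2\le\mathbb E(Y-f(X))^2+\|f-h\|^2+(1+6/L)\,\mathbb E_Qa(W)^2/D.$$

Given the pool, $\widehat f$ belongs to one of $\binom ND$ clipped linear classes of dimension at most $D$. The loss lies in $[0,4]$. For each class, the VC-subgraph bound [19, Sections 2.6 and 2.14] shows that the expected uniform gap between training and population error is at most $C\sqrt{D/n}$. By bounded differences, maximizing over the classes adds at most $C\sqrt{n^{-1}\log\binom ND}$. Subtract $\mathbb E(Y-f(X))^2$ and optimize over $(Q,a)$. ∎

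### A.5 Proof of Theorem 3

We use Lemmas 3–5 of Appendix B. Lemma 3 gives $\epsilon\to0$, and Lemma 5 gives $\kappa=O(1)$. Theorem 1 and (6) prove (a).

Part (b) follows from (12). For $k=2$, note that $\tau/p=4Dp/d^2\to0$.

For (c), the alignment maximizer $Q$ is $P_0$ conditioned on the set of measure $D/N$ where $|G_k(u^Tw)|$ is largest. The operator $K_Q$ commutes with rotations fixing $u$. The only vectors in $\mathcal H_k$ invariant under those rotations are multiples of $f$. Hence $K_Qf=T^k_{N/D}(f)f$.

Using this $Q$ in (3) and $z=f$ in (4) shows that $Q$ is optimal and that

$$J^k_{N/D,D}(f)=\frac1{1+DT^k_{N/D}(f)}.$$

Since $\|f\|_{\rm sp}=\|f\|=1$, equation (11) gives $DT^k_{N/D}(f)=(1+o(1))\tau$. ∎

### A.6 Proof of Theorem 4

Because $\tau=O(1)$, we have $D\log N=O(d^k/p^{k-1})=o(d^k)$.

**(a)** We bound the terms of (6). Theorem 3(b) handles degree $k$. For $k<j\le2k$, the same theorem applies with $D/d_*^j\to0$. Since $\Lambda_s(f_j)\ge\|f_j\|^2/(1+s)$, it gives $\mathbb ER^j(f_j)\ge(1-o(1))\|f_j\|^2$.

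It remains to treat all $j>2k$ at once. With probability at least $1-1/N$, every pair of distinct pool directions satisfies $(W_i^TW_{i'})^2\le6(\log N)/d$. By (14), the inner products between distinct degree-$j$ features are then $O((p/d)^{k+1/2})=o(1/D)$, uniformly in $j>2k$.

On this event, every $D\times D$ Gram matrix is at least $I/2$ for large $d$, and

$$\|f_j\|^2-R^j(f_j)\le2D\max_i\langle f_j,\phi^j_{W_i}\rangle^2.$$

By (13), the right side has expectation at most $2DT_N^j(f_j)=o(1)\|f_j\|^2$, uniformly in $j$. Summing proves (a).

**(b)** Use the features of random degree. Let $\log r\sim p$ and $r'=r/(k+1)$, and fix $0<\delta<1/k$. Consider distributions that give mass $\delta$ to each degree below $k$ and the rest to degree $k$, with each conditional law of the direction in $\mathcal P_{r'}$. They lie in $\mathcal P_r$, and their kernels are block diagonal by degree. Therefore

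$$J_{r,D}(f)\le\|f_{>k}\|^2+J^k_{r',(1-k\delta)D}(f_k)+\sum_{j<k}J^j_{r',\delta D}(f_j).$$

The degree-zero term is at most $1/(1+\delta D)$. For $1\le j<k$ and any fixed $s$, eventually $\delta D\ge sd_*^j$. By (12), the degree-$j$ term is then at most $(1+o(1))\|f_j\|_*^2/s$, so it tends to zero. The degree-$k$ term is at most $(1+o(1))\Lambda_\tau(f_k)/(1-k\delta)$.

Letting $\delta\to0$ gives $J_{r,D}(f)\le\|f_{>k}\|^2+\Lambda_\tau(f_k)+o(1)$. Apply Lemma 1 with $r=N/D$ and Theorem 2 with $r=b/L$. In both cases $\log r\sim p$. Comparing with (a) proves both claims.

**(c)** Let $r\in\{N/D,N\}$. The triangle inequality in $L^2(Q)$, equation (13) and Cauchy–Schwarz give

$$\Big|\sqrt{T_r(z)}-|\sigma_k|\sqrt{T_r^k(z_k)}\Big|\le\sum_{j>k}|\sigma_j|\sqrt{T_r^j(z_j)}=o(D^{-1/2})\|z\|.$$

Together with (11), this shows that $DT_N(z)=O(\|z\|^2)$, so $\kappa=O(1)$. It also shows that

$$\|z\|^2+DT_{N/D}(z)=(1+o(1))\big(\|z\|^2+\sigma_k^2\tau\|z_k\|_{\rm sp}^2\big).$$

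After this substitution, the first supremum in (4) separates by degree. It equals $(1+o(1))(\|f_{>k}\|^2+\Lambda_{\sigma_k^2\tau}(f_k))$. Lemma 3 and Theorem 1 finish the proof. ∎

## B Technical lemmas

Here constants may depend on $k$, $\ell$ and $c_0$.

**Lemma 3.** *A regular feature map of order $k\ge2$ satisfies Assumption A with $\alpha=C/d$ and $\lambda=Cd^{-k}$. The map $\phi^k$ is regular.*

**Lemma 4.** *Fix $k\ge1$. Suppose $r\to\infty$ and $\log r=o(d)$. Uniformly over $z\in\mathcal H_k$,*

$$\sqrt{T_r^k(z)}=\Big(\frac{2\log r}d\Big)^{k/2}\Big[(1+o(1))\|z\|_{\rm sp}+O\Big(\frac{\|z\|}{\sqrt{\log r}}\Big)\Big]. \tag{11}$$

*If $\log r\sim p$ and $s=o(p)$, then uniformly over $f\in\mathcal H_k$,*

$$J^k_{r,\,sd_*^k}(f)=(1+o(1))\Lambda_s(f). \tag{12}$$

*Uniformly over $j>k$ and $z\in\mathcal H_j$,*

$$T_r^j(z)\le C\Big(\frac{\log r}d\Big)^{k+1/2}\|z\|^2. \tag{13}$$

**Lemma 5.** *Under (H), $T_N^k(z)\le CT^k_{N/D}(z)$ for all $z$ and all large $d$.*

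We use Laplace's formula $G_j(t)=\mathbb E(t+\mathrm i\sqrt{1-t^2}\,\xi)^j$, where $\xi$ is a coordinate of a uniform point on $\mathbb S^{d-2}$ [16]. The quantity in parentheses has modulus at most one. Hence, for each fixed $l$,

$$|G_j(t)|\le\mathbb E(t^2+\xi^2)^{l/2}\le C_l(t^2+1/d)^{l/2}\quad\text{for all }j\ge l. \tag{14}$$

### B.1 Proof of Lemma 3

The uniform law on the sphere satisfies $\mathsf W_2^2(Q,P_0)\le2\,\mathrm{KL}(Q\|P_0)/(d-2)$, where $\mathsf W_2$ is the Wasserstein distance [20]. The Lipschitz bound on $\phi$ then gives concentration. The nonzero eigenvalues of $K_{P_0}$ are among the numbers $\sigma_j^2/M_j\le1/M_k\le Cd^{-k}$.

Let $t=w^TW$ and $X=\langle\phi_w,\phi_W\rangle=\sum_{j\ge k}\sigma_j^2G_j(t)$, which has mean zero. Equation (14) with $l=k$ gives $\mathbb EX^4\le Cd^{-2k}$. With $l=2$, it gives $|X|\le C(t^2+1/d)$. Since $\mathbb Ee^{dt^2/4}\le\sqrt2$, for $|\theta|\le d/C$ we obtain

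$$\mathbb Ee^{\theta X}\le1+\tfrac12\theta^2(\mathbb EX^4)^{1/2}(\mathbb Ee^{2|\theta X|})^{1/2}\le1+C\theta^2d^{-k}.$$

Finally, Markov's polynomial inequality gives $|G_k'|\le k^2$ on $[-1,1]$. Thus $\|\phi^k_w-\phi^k_{w'}\|^2=2(1-G_k(w^Tw'))\le k^2\|w-w'\|_2^2$. ∎

### B.2 Proof of Lemma 4

We follow Borell's isoperimetric argument for Gaussian polynomials; see [21, Section 3.2]. Let $\zeta$ be the homogeneous polynomial of degree $k$ that equals $\langle z,\phi_w^k\rangle$ on the sphere, and let $g\sim\mathsf N(0,I_d)$. Then

$$\mathbb E\zeta(g)^2=\mathbb E\|g\|_2^{2k}\,\|z\|^2/M_k\le C\|z\|^2.$$

The Hermite expansion gives $\mathbb E\|\nabla^j\zeta(g)\|_{\rm HS}^2\le k^j\,\mathbb E\zeta(g)^2$. For a suitable $C$, the set

$$A=\{x:\|\nabla^j\zeta(x)\|_{\rm HS}\le C\|z\|\text{ for }0\le j<k\}$$

therefore has Gaussian measure at least $1/2$. By Taylor's formula,

$$|\zeta(x+y)-\zeta(y)|\le C\|z\|(1+\|y\|_2)^{k-1}\quad\text{for }x\in A. \tag{15}$$

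*Upper bound in (11).* Fix $Q\in\mathcal P_r$, and let $\tilde g=\|g\|_2W$ with $W\sim Q$ independent of $g$. Its law has density at most $r$ with respect to the Gaussian law. By Gaussian isoperimetry, $\varrho=\operatorname{dist}(\tilde g,A)$ satisfies $\mathbb P(\varrho>t)\le re^{-t^2/2}$. So $\varrho^2$ is stochastically dominated by $2\log r+2\,\mathrm{Exp}(1)$. By (15),

$$|\zeta(\tilde g)|\le\|z\|_{\rm sp}\varrho^k+C\|z\|(1+\varrho)^{k-1}.$$

Take $L^2$ norms and use $\mathbb E\zeta(\tilde g)^2\ge d^k\,\mathbb E_Q\zeta(W)^2$.

*Lower bound in (11).* Choose a unit vector $u$ with $|\zeta(u)|=\|z\|_{\rm sp}$. Choose $t\sim\sqrt{2\log r}$ with $\mathbb P(g_1>t)=2/r$. By the Neyman–Pearson lemma, $A+tu$ has Gaussian measure at least $2/r$. Also, $\|g\|_2\le\sqrt d+\sqrt{2\log r}$ except with probability at most $1/r$. By (15), a set of directions of measure at least $1/r$ satisfies

$$|\zeta(w)|\ge\frac{\|z\|_{\rm sp}t^k-C\|z\|t^{k-1}}{(\sqrt d+\sqrt{2\log r})^k}.$$

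Conditioning $P_0$ on this set gives a member of $\mathcal P_r$, which proves (11).

*Proof of (12).* We have

$$2sp^{-1/2}\|z\|_{\rm sp}\|z\|\le\sqrt{s/p}\,\big(\|z\|^2+s\|z\|_{\rm sp}^2\big).$$

Since $s=o(p)$, equation (11) gives $\|z\|^2+sd_*^kT_r^k(z)=(1+o(1))(\|z\|^2+s\|z\|_{\rm sp}^2)$. Now compare (4) and (7).

*Proof of (13).* For $k<j\le2k$, use (11) in degree $j$ and $\|z\|_{\rm sp}\le\|z\|$. For $j>2k$, let $W,W'$ be independent with law $Q\in\mathcal P_r$. Then $\mathbb P(|W^TW'|>t)\le2r^2e^{-dt^2/2}$. Equation (14) with $l=2k+1$ gives

$$\|K_Q\|_{\rm op}^2\le\|K_Q\|_{\rm HS}^2=\mathbb EG_j(W^TW')^2\le C\big((\log r)/d\big)^{2k+1}.\qquad∎$$

### B.3 Proof of Lemma 5

The function $\zeta(w)=\langle z,\phi_w^k\rangle$ is a spherical harmonic of degree $k$. Beckner's hypercontractive inequality [22] states that

$$\|\zeta\|_{L^{q'}}\le\Big(\frac{q'-1}{q-1}\Big)^{k/2}\|\zeta\|_{L^q}\quad\text{for }1<q\le q'<\infty.$$

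Take $q=p/(2k)$, which is at least 2 for large $d$. Using $q'=2q$ and the Paley–Zygmund inequality,

$$P_0\big(|\zeta|\ge\tfrac12\|\zeta\|_{L^q}\big)\ge\tfrac9{16}3^{-kq}\ge e^{-p}.$$

Hence $T^k_{N/D}(z)\ge\|\zeta\|_{L^q}^2/4$.

Now take $q'=\log N=O(q)$. For $Q\in\mathcal P_N$,

$$\mathbb E_Q\zeta^2\le\big(N\,\mathbb E_{P_0}|\zeta|^{q'}\big)^{2/q'}=e^2\|\zeta\|_{L^{q'}}^2\le C\|\zeta\|_{L^q}^2.\qquad∎$$

## References

[1] A. Sinha and J. Duchi. Learning kernels with random features. *NeurIPS*, 2016.

[2] A. Rahimi and B. Recht. Random features for large-scale kernel machines. *NeurIPS*, 2007.

[3] G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1980–81.

[4] A. Barron, A. Cohen, W. Dahmen and R. DeVore. Approximation and learning by greedy algorithms. *Annals of Statistics*, 2008.

[5] A. Hashemi, H. Schaeffer, R. Shi, U. Topcu, G. Tran and R. Ward. Generalization bounds for sparse random feature expansions. arXiv:2103.03191.

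[6] D. Bosch, A. Panahi, A. Özçelikkale and D. Dubhashi. Random features model with general convex regularization: a fine grained analysis with precise asymptotic learning curves. arXiv:2204.02678.

[7] A. Jacot, B. Şimşek, F. Spadaro, C. Hongler and F. Gabriel. Implicit regularization of random feature models. *ICML*, 2020.

[8] B. Ghorbani, S. Mei, T. Misiakiewicz and A. Montanari. Linearized two-layers neural networks in high dimension. *Annals of Statistics*, 2021.

[9] E. Malach, G. Yehudai, S. Shalev-Shwartz and O. Shamir. Proving the lottery ticket hypothesis: pruning is all you need. *ICML*, 2020.

[10] D. Ferré, F. Giroire, F. Mallmann-Trenn and E. Natale. Structured vs. unstructured pruning: an exponential gap. arXiv:2603.02234.

[11] M. Pilanci, M. Wainwright and L. El Ghaoui. Sparse learning via Boolean relaxations. *Mathematical Programming*, 2015.

[12] A. Fengler and P. Jung. On the restricted isometry property of centered self Khatri–Rao products. arXiv:1905.09245.

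[13] O. Guédon, A. Litvak, A. Pajor and N. Tomczak-Jaegermann. On the interval of fluctuation of the singular values of random matrices. *Journal of the European Mathematical Society*, 2017.

[14] K. Marton. A simple proof of the blowing-up lemma. *IEEE Transactions on Information Theory*, 1986.

[15] G. Kozma and W. Samotij. Lower tails via relative entropy. *Annals of Probability*, 2023.

[16] K. Atkinson and W. Han. *Spherical Harmonics and Approximations on the Unit Sphere: An Introduction*. Springer, 2012.

[17] R. Venkataramanan, T. Sarkar and S. Tatikonda. Lossy compression via sparse linear regression: computationally efficient encoding and decoding. *IEEE Transactions on Information Theory*, 2014.

[18] C. Villani. *Optimal Transport: Old and New*. Springer, 2009.

[19] A. van der Vaart and J. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

[20] F. Otto and C. Villani. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *Journal of Functional Analysis*, 2000.

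[21] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[22] W. Beckner. Sobolev inequalities, the Poisson semigroup, and analysis on the sphere $S^n$. *PNAS*, 1992.
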